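\documentclass{elsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{On posterior distribution at the boundary of a Besov ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fixed priors confined to a Besov ball in the white noise model, and ask for their rate of convergence uniformly over that ball. The boundary repels the posterior. For the renormalized wavelet thresholding prior we find the exact exponent of the rate. It depends on the third Besov parameter $q$ and can be arbitrarily small. We also find the best exponent among all log-concave priors on the ball, and among all renormalized Gaussian priors. On a Sobolev ball of smoothness $s$, they give the usual rate for smoothness $\sqrt{2s+1}-1$ and $(\sqrt{4s+1}-1)/2$ respectively. The posterior mean has the same exponents.
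\end{abstract}

\end{frontmatter}

\section{Introduction}

Rates of convergence of posterior distributions are usually derived from an entropy bound for the support of the prior and a lower bound for the prior mass near the truth (Ghosal et al., 2000; Ghosal and van der Vaart, 2007). If the truth is known to lie in a compact set $K$, it is natural to replace a prior $\Pi_0$ by
\begin{equation}\label{renorm}
\Pi(A)=\Pi_0(A\cap K)/\Pi_0(K).
\end{equation}
This uses correct information, and it disposes of the entropy condition.

Lian (2011) takes this route, with $K$ a ball of $B^s_{p,q}$, for the wavelet thresholding prior of Abramovich et al. (1998, 2004). His proof uses a positive gap between the norm of the truth and the radius of the ball. The random high-resolution coefficients are fitted into this gap, so the constants depend on it. The minimax rate, on the other hand, concerns the whole ball. We ask what the rate becomes when there is no gap.

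Several negative results are related to this question. The closest is that of Zhao (2000): a Gaussian prior with independent coordinates that charges a Sobolev space does not attain the minimax rate on its balls. The loss there can be smaller than every power of $n$. For $p<2$, Agapiou and Wang (2024) show that Gaussian priors cannot beat the linear rate, and Dolera et al. (2024) obtain sharp rates for Laplace priors, following Agapiou et al. (2021). These priors are not confined to the ball, and when suitably tuned they are minimax for $p\ge2$. Gin\'e and Nickl (2011) do use a log-concave prior confined to a H\"older ball, and obtain the minimax $L^2$ exponent in density estimation. In finite dimensions, Neykov (2025, Proposition F.1) gives a sequence of ellipsoids on which the posterior mean under the uniform prior is polynomially suboptimal, because cross-sections near the tip are small. The same geometric effect drives our results.

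We show that on a Besov ball with $q<\infty$, every fixed log-concave prior loses a power of $n$, and we determine the smallest possible loss. For example, on the ball of $B^1_{2,2}$ the minimax rate is $n^{-1/3}$. The best exponent for a log-concave prior on this ball is $0.297\ldots$, and for a renormalized Gaussian prior it is $(1-1/\sqrt5)/2=0.276\ldots$. The reason is a conflict between sample sizes. A truth near the boundary leaves little room for the fine levels, so the prior must make them small. At a larger sample size those same levels carry signal, and the prior shrinks it away. We also determine how much sparsity the thresholding prior needs to escape this conflict, and show that the sieve prior is not affected.

Section \ref{sec:main} contains the model, the theorems and their proofs. Their scope is discussed in Section \ref{sec:disc}.

\section{Main result}\label{sec:main}

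We work with the white noise model in wavelet coordinates,
\[
X_{jk}=\beta^0_{jk}+z_{jk}/\sqrt n,\qquad j\ge0,\quad 0\le k<2^j,
\]
where the $z_{jk}$ are independent standard normal variables and $n>0$ is real. As in Lian (2011), the scaling coefficient is taken as known and omitted. Let $1\le p<\infty$, $1\le q\le\infty$, and
\[
u=s+1/2-1/p,\qquad s'=\min(s,u)>0.
\]
Write $|\beta|_j=2^{ju}\|\beta_{j\cdot}\|_p$. The Besov norm $\|\beta\|_B$ is the $l_q$ norm of $(|\beta|_j)_{j\ge0}$, and
\begin{equation}\label{embed}
\|\beta_{j\cdot}\|_2\le2^{-js'}|\beta|_j .
\end{equation}
We put $K=\{\beta:\|\beta\|_B\le1\}$. Other radii reduce to this one by scaling. The closed $l_2$ ball with center $\beta^0$ and radius $\epsilon$ is $D(\beta^0,\epsilon)$, and $e_{jk}$ are the coordinate vectors. The logarithms of the $l_2$ covering and packing numbers of $K$ are of order $\epsilon^{-1/s}$ (Edmunds and Triebel, 1996). The minimax squared risk over $K$ is at least of order $n^{-2s/(2s+1)}$ (Donoho and Johnstone, 1998).

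Priors do not depend on $n$. Let $\epsilon_n(\sigma)=n^{-\sigma/(2\sigma+1)}$. For a prior with $\Pi(K)=1$ and for $0<b\le1$, define the \emph{index} $\sigma(\Pi,b)$ as the supremum of those $\sigma>0$ for which, for some $M$,
\begin{equation}\label{contract}
\sup_{\beta^0\in bK}E\,\Pi\big(\|\beta-\beta^0\|_2>M\epsilon_n(\sigma)\,\big|\,X\big)\to0 .
\end{equation}
It is zero if there is no such $\sigma$. We write $\sigma(\Pi)=\sigma(\Pi,1)$. The minimax rate has index $s$ and the linear rate has index $s'$. The expectation in (\ref{contract}) is lower semicontinuous in $\beta^0$, so the open ball gives the same supremum.

The thresholding prior $\Pi_0$ has independent coordinates
\begin{equation}\label{prior}
\beta_{jk}\sim\pi_jG_j+(1-\pi_j)\delta_0,\qquad
\frac{dG_j}{dx}\propto\exp\{-|x/a_j|^r/r\},
\end{equation}
where $a_j^2\asymp2^{-\alpha j}$, $\pi_j\asymp2^{-\gamma j}$, $\alpha>0$ and $\gamma\ge0$. We allow the normal slab $r=2$ and the double exponential slab $r=1$. We assume that
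\[
\eta=\alpha/2+\gamma/p-s-1/2>0 .
\]
Since $E|\beta|_j^p\asymp2^{-jp\eta}$, this is the margin by which the prior is smoother than $B^s_{p,q}$. The geometry of the boundary enters through the continuous increasing function
\[
\omega(x)=\begin{cases}
qx,& q\le p,\\
px+(q-p)\min\{x,\,s'/(q-1)\},& p<q<\infty,\\
px+s',& q=\infty,
\end{cases}\qquad x\ge0 .
\]
For $q<\infty$ we have $\omega(x)=qx$ whenever $\omega(x)\le s'$.

\begin{theorem}\label{thm1}
The prior (\ref{prior}) charges $K$. Let $\Pi$ be its renormalization (\ref{renorm}), and define $\sigma_0$ by
\[
\frac1{\sigma_0}=\max\left\{\frac1s,\ \frac{1+r(\alpha/2-s-1/2)}{s},\ \frac{r(\alpha/2-u)}{u}\right\}.
\]
Then $\sigma(\Pi,b)=\sigma_0$ for every $b<1$, whereas
\[
\sigma(\Pi)=\min\left\{\sigma_0,\ \frac{\omega(\eta)}{(1-\gamma)_+}\right\}.
\]
The last fraction is read as $\infty$ when $\gamma\ge1$.
\end{theorem}

Remark: Lian's choice $r=2$, $\alpha=2s'+1$ gives $\sigma_0=s'$, which is his exponent. For $p=q=2$ and $0<\gamma<1$, the same choice gives $\sigma(\Pi)=\min\{s,\gamma/(1-\gamma)\}$. So his exponent holds uniformly on the Sobolev ball if and only if $\gamma\ge s/(s+1)$. For smaller $\gamma$ the rate is $n^{-\gamma/(1+\gamma)+o(1)}$, however large $s$ is. When $r=1$ and $\gamma=0$, the interior value $\sigma_0$ agrees with the rate found by Dolera et al. (2024) without renormalization.

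A prior is log-concave if $\Pi((1-\theta)A+\theta A')\ge\Pi(A)^{1-\theta}\Pi(A')^\theta$ for all compact $A,A'$ and $0<\theta<1$. Gaussian measures and products of double exponential laws are log-concave. The property is preserved by linear maps and by renormalization to closed convex sets (Borell, 1974). The next theorem assumes neither independence nor symmetry.

\begin{theorem}\label{thm2}
For $r=1,2$ put
\[
F_r(x)=\min\left\{\frac{s}{1+rx},\ \frac{u}{r(1/p+x)}\right\},\qquad
\sigma_r^*=\sup_{x>0}\min\{\omega(x),F_r(x)\}.
\]
The supremum of $\sigma(\Pi)$ over all log-concave priors with $\Pi(K)=1$ is $\sigma_1^*$. Its supremum over all renormalizations of Gaussian measures on $l_2$ that charge $K$ is $\sigma_2^*$.
\end{theorem}

Remark: We have $\sigma_r^*<s$ unless $p\ge2$ and $q=\infty$. For $p\ge2$ and $q<\infty$, $\sigma_r^*$ is the positive root of
\[
\sigma+\frac rq\,\sigma^2=s ,
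\]
so it grows only like $\sqrt s$. For $p=q=1$, $\sigma_1^*$ solves $\sigma+\sigma^2=s-1/2$, and even the linear rate is out of reach.

In the proofs, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $j$, $\epsilon$ or $\beta^0$. We write
\[
\varphi(\epsilon)=\sup_{\beta^0\in bK}\{-\log\Pi(D(\beta^0,\epsilon))\}.
\]
For $j\ge1$, $y_j$ denotes the vector of the last $2^{j-1}$ coordinates of $\beta_{j\cdot}$.

\textbf{Proof of Theorem 1.} We use three lemmas, which are proved afterwards. By Lemma \ref{lem1}, the index is the supremum of those $\sigma$ for which $\varphi(\epsilon)=O(\epsilon^{-1/\sigma})$, and every such $\sigma$ is at most $s$. Lemma \ref{lem3} shows that $\Pi_0(K)>0$ and that the index is at least as large as stated.

Conversely, suppose that $\varphi(\epsilon)=O(\epsilon^{-1/\sigma})$ for a given $b\le1$. Note that $\Pi\le C\Pi_0$, and that $\Pi_0(|\beta_{jk}|\ge x)\le\exp\{-(x/a_j)^r/r\}$ for $x>0$. Taking $\beta^0=b2^{-ju}e_{j0}$ and $\epsilon=b2^{-ju}/2$ gives
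\[
2^{jr(\alpha/2-u)}\le C2^{ju/\sigma}.
\]
Next let $\beta^0$ equal $t=b2^{-j(s+1/2)}$ throughout level $j$ and vanish elsewhere, and take $\epsilon=b2^{-js}/4$. On $D(\beta^0,\epsilon)$, at least half of the coordinates of level $j$ are at least $t/2$. A union bound over the subsets of this level gives
\[
2^{j\{1+r(\alpha/2-s-1/2)\}}\le C2^j+C2^{js/\sigma}\le C2^{js/\sigma}.
\]
Letting $j\to\infty$, we get $\sigma\le\sigma_0$.

Finally let $b=1$, $\gamma<1$ and $\eta''>\eta$. Under $\Pi_0$, the number of entries of $y_j$ with absolute value at least $a_j$ is binomial, with mean of order $2^{(1-\gamma)j}$. If it is at least half its mean, then $2^{ju}\|y_j\|_p\ge c2^{-j\eta}$. By Chernoff's bound, for large $j$,
\begin{equation}\label{chernoff}
\Pi\big(2^{ju}\|y_j\|_p\le3\cdot2^{-j\eta''}\big)\le C\exp\{-c2^{(1-\gamma)j}\}.
\end{equation}
By Lemma \ref{lem2}, the left side is at least $\exp\{-C2^{j\omega(\eta'')/\sigma}\}$. Hence $\sigma\le\omega(\eta'')/(1-\gamma)$, and we let $\eta''\downarrow\eta$. $\quad\Box$

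The first lemma says that for a fixed prior on $K$, the prior mass condition is necessary as well as sufficient. Sufficiency is the testing argument of Ghosal et al. (2000). For necessity we iterate the prior mass comparison used by Castillo (2008), and we use a form of the mismatched estimation identity of Verd\'u (2010). The posterior mean is denoted by $\hat\beta_n$.

\begin{lemma}\label{lem1}
Let $\Pi(K)=1$, $0<b\le1$, $\sigma>0$ and $\epsilon_n=\epsilon_n(\sigma)$. The following statements are equivalent, and they imply $\sigma\le s$.

(I) The convergence (\ref{contract}) holds for some $M$.

(II) $\varphi(\epsilon)=O(\epsilon^{-1/\sigma})$ as $\epsilon\to0$.

(III) $\sup_{\beta^0\in bK}E\|\hat\beta_n-\beta^0\|_2^2=O(\epsilon_n^2)$.
\end{lemma}

\textbf{Proof.} Let $L_n(\beta)=\exp\{\sqrt n\langle\beta-\beta^0,z\rangle-n\|\beta-\beta^0\|_2^2/2\}$ and $Z_n=\int L_n\,d\Pi$. By Jensen's inequality on $D(\beta^0,R)$,
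\[
Z_n\ge\Pi(D(\beta^0,R))\exp\{\sqrt n\langle h,z\rangle-nR^2/2\}
\]
for a nonrandom $h$ with $\|h\|_2\le R$. Therefore
\begin{equation}\label{denom}
P\big(Z_n<e^{-nR^2}\Pi(D(\beta^0,R))\big)\le e^{-nR^2/8}.
\end{equation}
Since $EL_n(\beta)=1$, it follows that for every Borel set $A$,
\begin{equation}\label{compare}
E\,\Pi(A|X)\le e^{-nR^2/8}+e^{nR^2}\frac{\Pi(A)}{\Pi(D(\beta^0,R))}.
\end{equation}

Assume (I), and take $A=D(\beta^0,M\epsilon_n)$ in (\ref{compare}). There is an $n_0$ such that for all $n\ge n_0$, $R\ge M\epsilon_n$ and $\beta^0\in bK$,
\[
\Pi(D(\beta^0,M\epsilon_n))\ge\tfrac14e^{-nR^2}\Pi(D(\beta^0,R)).
\]
Taking $R$ larger than the diameter of $K$ shows that $\varphi(M\epsilon_{n_0})<\infty$. Taking $R=M\epsilon_{n/2}$ gives $\varphi(M\epsilon_n)\le\varphi(M\epsilon_{n/2})+Cn\epsilon_n^2$. Along $n=2^in_0$, the numbers $n\epsilon_n^2=\epsilon_n^{-1/\sigma}$ grow geometrically. Summation and the monotonicity of $\varphi$ give (II).

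Statement (II) implies $\sigma\le s$, because there are $\exp(c\epsilon^{-1/s})$ disjoint $\epsilon$-balls with centers in $bK$. So does (III), by the minimax bound. We may therefore assume $\sigma\le s$, and cover $K$ by $\exp(Cn\epsilon_n^2)$ balls of radius $\epsilon_n$. Put $D=D(\beta^0,(M+2)\epsilon_n)$. Each of these balls that meets $D^c$ is at distance at least $M\epsilon_n$ from $\beta^0$. A half-space test separates it from $\beta^0$ with both errors at most $\exp(-M^2n\epsilon_n^2/8)$. The maximum $\phi$ of these tests satisfies
\begin{equation}\label{test}
E\phi\le e^{(C-M^2/8)n\epsilon_n^2},\qquad
E\Big[(1-\phi)\int_{D^c}L_n\,d\Pi\Big]\le e^{-M^2n\epsilon_n^2/8}.
\end{equation}
Under (II), combining this with (\ref{denom}) at $R=\epsilon_n$ gives $E\,\Pi(D^c|X)\le3e^{-n\epsilon_n^2/8}$ for large $M$. This proves (I). As $K$ is bounded, it also gives
\begin{equation}\label{moment}
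\sup_{\beta^0\in bK}E\int\|\beta-\beta^0\|_2^2\,d\Pi(\beta|X)=O(\epsilon_n^2),
\end{equation}
and hence (III).

Assume (III). Realize $\sqrt t\,z$ as $W_t$, a sequence of independent Brownian motions. Then $dZ_t=Z_t\langle\hat\beta_t-\beta^0,dW_t\rangle$, and $\hat\beta_t-\beta^0$ is bounded. By It\^o's formula,
\[
-E\log Z_n=\frac12\int_0^nE\|\hat\beta_t-\beta^0\|_2^2\,dt\le Cn\epsilon_n^2\qquad(n\ge1).
\]
Also $E(\log Z_n)_+\le EZ_n=1$. Markov's inequality gives a constant $C'$ with $P(Z_n\ge e^{-C'n\epsilon_n^2})\ge1/2$. For large $M$ we have $E\phi\le1/4$, so by (\ref{test}),
\[
\tfrac14e^{-C'n\epsilon_n^2}\le E[(1-\phi)Z_n]\le\Pi(D)+e^{-M^2n\epsilon_n^2/8}.
\]
Choosing $M^2>8C'$ proves (II). $\quad\Box$

The second lemma measures how little room a boundary point can leave at level $j$.

\begin{lemma}\label{lem2}
For every $x\ge0$ and $j\ge1$ there is a $\beta^0\in K$ such that all $\beta\in K\cap D(\beta^0,2^{-j\omega(x)})$ satisfy $2^{ju}\|y_j\|_p\le3\cdot2^{-jx}$.
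\end{lemma}

\textbf{Proof.} Put $\epsilon=2^{-j\omega(x)}$, $d=2^{j-1}$ and $Y=2^{ju}\|y_j\|_p$. If $q<\infty$ and $\omega(x)=qx$, take $\beta^0=e_{00}$. Then $Y^q\le1-(1-\epsilon)^q\le q\epsilon$, as required.

In the other cases, for a number $t\in(0,1]$ chosen below, let the first half of $\beta^0_{j\cdot}$ be
\[
t2^{-ju}(1,0,\ldots,0)\ \text{ if }p<2,\qquad t2^{-ju}d^{-1/p}(1,\ldots,1)\ \text{ if }p\ge2 .
\]
Unspecified coordinates are zero. Let $w$ be $2^{ju}$ times the $l_p$ norm of the first half of $\beta_{j\cdot}$, so that $|\beta|_j^p=w^p+Y^p$. On $D(\beta^0,\epsilon)$ we have $w\ge t-2\cdot2^{js'}\epsilon$. For $p<2$ this follows from the first coordinate, and for $p\ge2$ from $\|\cdot\|_p\ge d^{1/p-1/2}\|\cdot\|_2$. By convexity,
\[
w^p\ge t^p-2p\,t^{p-1}2^{js'}\epsilon .
\]

Case 1: $q=\infty$. Take $t=1$. Then $Y^p\le1-w^p\le2p\,2^{-jpx}$.

Case 2: $p<q<\infty$ and $x>s'/(q-1)$. Take $t=2^{-js'/(q-1)}$ and $\beta^0_{00}=(1-t^q)^{1/q}$. Then $2^{js'}=t^{1-q}$ and $t^{p-q}\epsilon=2^{-jpx}$. Since $|\beta_{00}|^q\ge1-t^q-q\epsilon$ and $\beta\in K$,
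\[
w^p+Y^p\le(t^q+q\epsilon)^{p/q}\le t^p+p\,t^{p-q}\epsilon .
\]
Hence $Y^p\le3p\,2^{-jpx}$. In both cases the claim follows from $3p\le3^p$. $\quad\Box$

The third lemma shows that no point of $K$ is worse than the ones already used.

\begin{lemma}\label{lem3}
Let $\Pi_0$ be the prior (\ref{prior}). Let $0<\eta'<\eta$, $\sigma=\min\{\sigma_0,\omega(\eta')/(1-\gamma)_+\}$ and $l=\log(1/\epsilon)$. For small $\epsilon$ and all $\beta^0\in K$,
\[
\Pi_0\big(K\cap D(\beta^0,Cl\epsilon)\big)\ge\exp\{-Cl^2\epsilon^{-1/\sigma}\}.
\]
For fixed $b<1$ and $\beta^0\in bK$, the same holds with $\sigma=\sigma_0$.
\end{lemma}

\textbf{Proof.} We first approximate $\beta^0$ by a sparse sequence. Define real numbers $J_0\le J_1$ by $2^{-J_0s}=2^{-J_1s'}=\epsilon$. Put
\[
m_j=2^j\quad(j\le J_0),\qquad m_j=\big\lceil(2^{-ju}/\epsilon)^{1/(s-u)}\big\rceil\quad(J_0<j\le J_1).
\]
The second range is empty unless $p<2$. Let $S$ consist of the positions of the $m_j$ largest $|\beta^0_{jk}|$ at each level $j\le J_1$, and let $h$ be the restriction of $\beta^0$ to $S$. In the second range, $\|\beta^0_{j\cdot}-h_{j\cdot}\|_2\le m_j^{1/2-1/p}\|\beta^0_{j\cdot}\|_p\le\epsilon$. Together with (\ref{embed}), this gives $\|\beta^0-h\|_2\le Cl\epsilon$. Also $|S|\le Cl\epsilon^{-1/s}$.

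By H\"older's inequality,
\[
\|h_{j\cdot}\|_r^r/a_j^r\le C2^{jr(\alpha/2-u)}m_j^{(1-r/p)_+}.
\]
Up to a bounded term, the logarithm of the right side is affine in $j$ on each range. If $r\le p$, it suffices to look at $0$, $J_0$ and, when $p<2$, $J_1$. The values there are of order
\[
1,\qquad2^{J_0\{1+r(\alpha/2-s-1/2)\}},\qquad2^{J_1r(\alpha/2-u)}.
\]
If $r>p$, then $p<2$ and only $0$ and $J_1$ matter. Thus
\begin{equation}\label{signal}
\sum_{(j,k)\in S}|h_{jk}/a_j|^r\le Cl\epsilon^{-1/\sigma_0}.
\end{equation}

Next we select coordinates that need no control. Let $\omega'=\omega(\eta')$ and
\[
\kappa=(\alpha+\gamma-1)/2=(1-\gamma)s+\gamma u+\eta ,
\]
so that $\kappa>(1-\gamma)_+s$. Let $J$ be the smallest integer with $2^{-J\min(\kappa,\omega')}\le\epsilon$. Then $J\asymp l$ and
\begin{equation}\label{count}
\sum_{j\le J}2^j\pi_j\le Cl\epsilon^{-1/\sigma}.
\end{equation}
Call $(j,k)$ free if $j>J$ and $(j,k)\notin S$. Let $\xi$ be the restriction of $\beta$ to the free coordinates, and put $\rho_j=2^{-j\eta'}$. Under $\Pi_0$ we have $E\|\xi\|_2^2\le C2^{-2J\kappa}$ and $E|\xi|_j^p\le C2^{-jp\eta}$. By Markov's inequality, with probability at least $1/2$,
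\begin{equation}\label{free}
\|\xi\|_2\le C\epsilon\quad\text{and}\quad|\xi|_j\le\rho_j/2\ \text{ for all }j>J.
\end{equation}

We now make room for $\xi$. Let $w_j=|h|_j$ and
\[
t_j=\begin{cases}\infty,&q\le p,\\ \max\{\rho_j,2^{-js'/(q-1)}\},&p<q<\infty,\\ 1/2,&q=\infty.\end{cases}
\]
For small $\epsilon$ we have $t_j\ge\rho_j$ for all $j>J$. At each level $j>J$ with $w_j\ge t_j$, multiply $h_{j\cdot}$ by $(1-\rho_j^p/w_j^p)^{1/p}$. Call the resulting sequence $g$. By (\ref{embed}), the $l_2$ change at such a level is at most
\[
2^{-js'}w_j(\rho_j/w_j)^p\le2^{-js'}\rho_j^pt_j^{1-p}\le C2^{-j\omega'}.
\]
For $p<q<\infty$, the last step uses $2^{-js'}\le t_j^{q-1}$ and $\rho_j^pt_j^{q-p}=2^{-j\omega'}$. Hence $\|g-h\|_2\le C\epsilon$.

Let $\xi'$ be any sequence on the free coordinates with $|\xi'|_j\le\rho_j$. Its support is disjoint from that of $g$, so $|g+\xi'|_j^p=|g|_j^p+|\xi'|_j^p$. At the modified levels, and at levels $j\le J$, this gives $|g+\xi'|_j\le w_j$. At the other levels $w_j<t_j$. There $|g+\xi'|_j\le1$ if $q=\infty$, while for $q<\infty$,
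\[
|g+\xi'|_j^q-w_j^q\le(w_j^p+\rho_j^p)^{q/p}-w_j^q\le
\begin{cases}\rho_j^q,&q\le p,\\ C\rho_j^pt_j^{q-p},&q>p.\end{cases}
\]
Both bounds are at most $C2^{-j\omega'}$. In all cases $\|g+\xi'\|_B\le1+C_0\epsilon$ for a constant $C_0$. Put $\delta=(C_0+1)\epsilon\le1/2$ and $g^*=(1-\delta)g$. Taking $\xi'=\xi/(1-\delta)$, we see that (\ref{free}) implies
\begin{equation}\label{room}
\|g^*+\xi\|_B\le1-\epsilon .
\end{equation}

The coordinates that are not free lie in levels $j\le Cl$. Let $\zeta=\epsilon^A$ for a large constant $A$. Then $\zeta\le a_j$ on these levels, and any sequence on them with entries bounded by $\zeta$ has $l_2$ norm and Besov norm at most $\epsilon$. Require that $|\beta_{jk}-g^*_{jk}|\le\zeta$ at every coordinate that is not free. Together with (\ref{free}), this puts $\beta$ in $K\cap D(\beta^0,Cl\epsilon)$.

For $(j,k)\in S$, the requirement has probability at least $\exp\{-Cl-C|h_{jk}/a_j|^r\}$. Outside $S$ we have $g^*_{jk}=0$, and the probability is at least
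\[
1-\pi_j+\pi_je^{-Cl}\ge e^{-C\pi_jl}.
\]
Independence, the bound on $|S|$, (\ref{signal}) and (\ref{count}) give the first assertion.

If $\beta^0\in bK$, define $J$ with $\kappa$ in place of $\min(\kappa,\omega')$, and take $g^*=h$. Then (\ref{count}) holds with $\sigma=\sigma_0$. The bound (\ref{room}) holds because $b+\sum_{j>J}\rho_j\le1-\epsilon$ for small $\epsilon$. The rest is unchanged. $\quad\Box$

\textbf{Proof of Theorem 2.} Take $\pi_j=1$ and $\alpha=2s+1+2x$ in Theorem \ref{thm1}. The index is then $\min\{\omega(x),F_r(x)\}$, so the two suprema are at least $\sigma_1^*$ and $\sigma_2^*$.

For the converse we use two facts about log-concave probability measures.

(a) On $\mathbb R^m$, such a measure with nonsingular covariance $\Sigma$ has a density bounded by $L^m(\det\Sigma)^{-1/2}$, where $L$ is universal. This is the functional form of the slicing theorem of Klartag and Lehec (2024).

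(b) If $T$ is a log-concave real random variable with variance at most $1$, then $P(|T-ET|\ge t)\le e^{1-t}$ for $t>0$ (Lov\'asz and Vempala, 2007).

Let $r=1$ if $\Pi$ is a general log-concave prior on $K$, and $r=2$ if it is the renormalization of a Gaussian measure $\Pi_0$. Suppose that $\varphi(\epsilon)=O(\epsilon^{-1/\sigma})$ with $b=1$. Let $x$ solve $\omega(x)=\sigma$ if $\sigma>\omega(0)$, and let $x=0$ otherwise. By Lemma \ref{lem1} and the continuity of $\omega$ and $F_r$, it suffices to prove $\sigma\le F_r(x)$.

Fix a large $j$, and put $d=2^{j-1}$ and $\tau=2^{-j(s+1/2+x)}$. Let $\nu$ be the law of $y=y_j$, under $\Pi$ if $r=1$ and under $\Pi_0$ if $r=2$. It is log-concave, and $\nu(A)\ge c\,\Pi(y\in A)$. We identify a vector in $\mathbb R^d$ with the sequence that has it as $y_j$ and is zero elsewhere.

We first show that the boundary forces $\nu$ to be narrow in half of the directions. By Lemma \ref{lem2}, or trivially if $x=0$,
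\[
\nu\big(2^{ju}\|y\|_p\le3\cdot2^{-jx}\big)\ge e^{-Cd}.
\]
On this event $\|y\|_1\le6d\tau$. Rounding toward zero to the lattice $\tau\mathbb Z^d$ covers the event by at most $2^d\binom{7d}{d}\le(14e)^d$ Euclidean balls of radius $\tau\sqrt d$. One of them, say $U$, satisfies
\begin{equation}\label{U}
\nu(U)\ge e^{-C_1d}.
\end{equation}
Fix $A>L\sqrt{4\pi e}\,e^{2C_1}$. Let $V$ be the span of the eigenvectors of the covariance of $\nu$ with eigenvalue at most $A^2\tau^2$. Suppose that $m=\dim V^\perp\ge d/2$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Applying (a) to the projection of $\nu$ on $V^\perp$, we would get
\[
\nu(U)\le\Big(\frac{L}{A\tau}\Big)^m\Big(\frac{2\pi e\,\tau^2d}{m}\Big)^{m/2}<e^{-2C_1m}\le e^{-C_1d},
\]
contrary to (\ref{U}). So $\dim V>d/2$.

Next we place a signal in these directions. Let $v\in V$ be a unit vector, and let $f\in K\cap\mathbb R^d$ satisfy $\langle v,f\rangle\ge2\epsilon$. On one of the two balls $D(\pm f,\epsilon)$, the variable $\langle v,y\rangle$ differs from its $\nu$-mean by at least $\epsilon$. This event has $\nu$-probability at most $\exp\{1-(\epsilon/A\tau)^r/r\}$, by (b) or by the Gaussian tail bound. Hence
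\begin{equation}\label{shift}
(\epsilon/\tau)^r\le C\epsilon^{-1/\sigma}.
\end{equation}

The orthogonal projection $P$ on $V$ has trace greater than $d/2$, so some coordinate vector $e_k$ has $\|Pe_k\|_2\ge1/2$. Take $v=Pe_k/\|Pe_k\|_2$, $f=2^{-ju}e_k$ and $\epsilon=2^{-ju}/4$. Letting $j\to\infty$ in (\ref{shift}) gives $r(1/p+x)\le u/\sigma$.

It remains to prove $1+rx\le s/\sigma$. Put $t=2^{-j(s+1/2)}$, so that the cube $Q=[-t,t]^d$ lies in $K$.

Case 1: $r=2$. An extreme point $f$ of $Q\cap V$ has at least $\dim V$ coordinates equal to $\pm t$. Thus $\|f\|_2\ge2^{-js}/2$. With $v=f/\|f\|_2$ and $\epsilon=2^{-js}/4$, inequality (\ref{shift}) gives $1+2x\le s/\sigma$.

Case 2: $r=1$. A single direction is no longer enough, and we use all of $Q$. Since $\sigma\le s$, we may assume $x>0$. Let $\epsilon=\delta t\sqrt d$. Comparing volumes, a maximal $5\epsilon$-separated subset $N$ of $Q$ has
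\[
|N|\ge\big(2/(5\delta\sqrt{2\pi e})\big)^d\ge e^{(C_1+1)d}
\]
for a small constant $\delta>0$. Put $\theta=2^{-jx}/\delta$, which is less than $1$ for large $j$. Note that $\theta\epsilon=\tau\sqrt d$.

For $f\in N$, let $U_f$ be the ball of radius $\epsilon$ around $f$ in $\mathbb R^d$. The sets $(1-\theta)U+\theta U_f$ are balls of radius at most $2\theta\epsilon$, with centers at least $5\theta\epsilon$ apart. They are therefore disjoint. By log-concavity and (\ref{U}), each has $\nu$-measure at least $e^{-C_1d-\theta\varphi(\epsilon)}$. Summing over $N$ gives
\[
\varphi(\epsilon)\ge d/\theta\ge c2^{j(1+x)}.
\]
As $\epsilon\asymp2^{-js}$, we conclude that $1+x\le s/\sigma$. $\quad\Box$

Lian (2011) also considers the sieve prior $\sum_m\lambda_m\Pi^m$, where $\lambda_m\propto2^{-\mu m}$ and $\mu>0$. Under $\Pi^m$ the $\beta_{jk}$ are independent $N(0,2^{-\alpha j})$ for $j\le m$ and vanish for $j>m$. This prior can remove all fine levels at little cost, and the boundary does not change its index.

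\begin{theorem}\label{thm3}
For every $\alpha>0$ and $0<b\le1$, the sieve prior renormalized to $K$ has $\sigma(\Pi,b)=s'/\max\{1,\alpha-2s'\}$.
\end{theorem}

\textbf{Proof.} Let $m$ be the smallest integer with $2^{-ms'}\le\epsilon$, and let $l=\log(1/\epsilon)$. Under $\Pi^m$, require each coordinate with $j\le m$ to be within $\epsilon^A$ of $(1-\epsilon)\beta^0_{jk}$. For large $A$ this puts $\beta$ in $K\cap D(\beta^0,C\epsilon)$. By (\ref{embed}),
\[
\varphi(C\epsilon)\le Cl2^m+C\sum_{j\le m}2^{j(\alpha-2s')}\le Cl\epsilon^{-\max\{1,\alpha-2s'\}/s'}.
\]

Conversely, take $\beta^0\in bK$ supported on level $j$ with $\|\beta^0\|_2=b2^{-js'}$, and let $\epsilon=\|\beta^0\|_2/5$. Components with $m<j$ give no mass to $D(\beta^0,\epsilon)$. The others give mass at most $\exp\{-c2^{j(\alpha-2s')}\}$, by the Gaussian tail bound in the direction of $\beta^0$. If $\alpha-2s'\le1$, bounding the density of level $j$ by its maximum shows that this mass is also at most
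\[
\big(e\,\epsilon^22^{j(\alpha-1)}\big)^{2^j/2}\le e^{-2^j}.
\]
The result follows from Lemma \ref{lem1}. $\quad\Box$

The loss at the boundary is visible in point estimates too, even when the true function is a single wavelet.

\begin{corollary}
Theorems \ref{thm1}--\ref{thm3} remain true if the index is defined through the maximal squared risk of the posterior mean. Moreover, in Theorem \ref{thm1} suppose that $q<\infty$, $\gamma<1$ and $\sigma(\Pi)=\bar\sigma:=q\eta/(1-\gamma)$. Then at $\beta^0=e_{00}$, the posterior mean and the coordinatewise posterior median both have $l_2$ error $n^{-\bar\sigma/(2\bar\sigma+1)+o_P(1)}$.
\end{corollary}

\textbf{Proof.} The first statement is the equivalence of (I) and (III). The upper bounds in the second follow from (\ref{moment}), using $(\mathrm{median}\,T)^2\le2ET^2$ in each coordinate.

For the lower bounds, note that $\beta\in K$ and $\beta_{00}\ge1-\epsilon$ imply $|\beta|_j^q\le q\epsilon$ for all $j\ge1$. Apply (\ref{chernoff}) with the largest $j$ such that $2^{-jq\eta''}\ge\epsilon$. This gives
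\[
\Pi(\beta_{00}\ge1-\epsilon)\le C\exp\{-c\epsilon^{-(1-\gamma)/(q\eta'')}\}.
\]
Given $\theta>\bar\sigma/(2\bar\sigma+1)$, choose $\eta''>\eta$ and $\sigma<\bar\sigma$ such that $\theta(1-\gamma)/(q\eta'')>1/(2\sigma+1)$. Then (II) and (\ref{compare}) with $R=\epsilon_n(\sigma)$ give $E\,\Pi(\beta_{00}\ge1-n^{-\theta}|X)\to0$. Since $\beta_{00}\le1$ on $K$, its posterior mean and median are at most $1-n^{-\theta}/2$ with probability tending to one. $\quad\Box$

\section{Discussion}\label{sec:disc}

Renormalizing a prior to a ball that contains the truth can cost a power of $n$. For a fixed log-concave prior, this cost is unavoidable unless $p\ge2$ and $q=\infty$. Our theorems give three ways to remove the boundary effect: enlarge the radius by a fixed factor, increase the sparsity parameter $\gamma$, or randomize the truncation level.

It is essential in Theorem \ref{thm2} that the prior does not depend on $n$. For $p\ge2$ and $\alpha=2s+1$, the single component $\Pi^m$ with $2^m\asymp n^{1/(2s+1)}$, renormalized to $K$, is minimax up to a logarithmic factor. This follows from the prior mass bound in the proof of Theorem \ref{thm3}, together with (\ref{denom}) and (\ref{test}).

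We have determined exponents only, and not logarithmic factors. The function $\omega$ was computed for the standard sequence norm. It reflects the shape of the unit sphere, so an equivalent norm on the same space may lead to a different answer. Finally, the estimates of $\varphi$ do not involve the likelihood. They may be useful in density estimation and regression, where priors are restricted to balls for similar reasons.

\end{document}
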